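# Revealing the Structure of Standard Deep ReLU Networks Without Whitening

Claude

*Autonomous unpublished manuscript*

## Abstract

We study norm-regularized deep ReLU networks through a new convex dual, whose constraint involves squared activations of the first layer only. Ergen and Pilanci (2021) found optimal networks with aligned layers for a parallel architecture on whitened or rank-one data, and left the standard architecture open. For standard networks and two classes, we prove that our dual is tight exactly under a condition on the data that involves neither depth nor width. Under this condition, every global minimizer consists of two aligned rank-one chains, determined by one quadratic program per class. We deduce that, for depth at least three, this closed form is optimal for all choices of margins if and only if the data is weakly orthogonally separable. For high-dimensional Gaussian mixtures, we find the sharp signal-to-noise threshold at which the closed form becomes optimal, and obtain exact neural collapse without batch normalization. For parallel networks, the same dual handles any number of classes.

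## 1. Introduction

Deep ReLU networks are commonly trained with weight decay, yet the global minimizers of this objective are known in few cases. Ergen and Pilanci (2021) used convex duality to construct minimizers whose consecutive weight matrices align. Their formulas for all layers (Theorems 4.1 and 4.3) have three restrictions. The data must be exactly whitened or rank-one, the network must be a sum of independent branches, and only some of the minimizers are described.

Later work found obstacles to removing these restrictions. Wang, Ergen and Pilanci (2023) proved that standard deep linear networks can have a duality gap, and obtained zero gap for parallel networks with a modified regularizer. When the features are free variables, Súkeník, Mondelli and Lampert (2023) solved the deep problem for two balanced classes, and Súkeník, Lampert and Mondelli (2024) showed that the collapsed solution is suboptimal for many classes.

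Another line of work treats correlated inputs but only two layers. On orthogonally separable data, gradient flow finds one max-margin direction per class (Phuong and Lampert, 2021; Min, Zhu and Vidal, 2025). For binary labels this network is globally optimal (Lyu et al., 2021; Wang and Pilanci, 2022). Here we treat correlated inputs, arbitrary depth and the standard architecture together.

### 1.1. Our contributions

- We give a convex dual for standard deep ReLU networks with two classes. We determine exactly when it is tight and, in that case, find all global minimizers (Theorem 3.1).
- We identify the datasets on which the aligned closed form is optimal for every choice of margins (Theorem 3.2).
- For Gaussian mixtures, we locate the threshold for optimality of the closed form, including its constant (Theorem 3.3).
- We solve the regularized problem for standard networks with whitened data and arbitrary real labels (Corollary 3.3).
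- For parallel networks and any number of classes, we replace whitening by the same data condition and again find all minimum-norm solutions (Theorem 4.1).

**Table 1.** Settings in which optimal weights are known.

| | Architecture | Depth | Data | Classes |
|---|---|---|---|---|
| Ergen and Pilanci (2021) | parallel | any | whitened or rank-one | any |
| Lyu et al. (2021) | standard | 2 | orthogonally separable | 2 |
| Súkeník et al. (2023) | standard | any | free features, balanced | 2 |
| **Theorem 3.1** | standard | any | condition (C) | 2 |
| **Theorem 4.1** | parallel | at least 3 | condition (C) | any |

### 1.2. Overview of our results

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $(\cdot)_+$ for the entrywise ReLU. The matrix $X\in\mathbb R^{n\times d}$ has nonzero rows $x_1^T,\dots,x_n^T$.

A *standard network* of depth $L\ge2$ has weights $W_l\in\mathbb R^{m_{l-1}\times m_l}$, with $m_0=d$. Its output and cost are
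$$
f_\theta(x)=W_L^T\big(W_{L-1}^T\cdots(W_1^Tx)_+\cdots\big)_+,\qquad R(\theta)=\frac12\sum_{l=1}^L\|W_l\|_F^2 .
$$
Let the nonempty classes $C_1,\dots,C_K$ partition the samples. Given unit label vectors $e_k$ and margins $b_i>0$, consider
$$
P^*=\min_\theta R(\theta)\quad\text{s.t.}\quad f_\theta(x_i)\in[b_i,\infty)\,e_k\quad\text{for all } k \text{ and } i\in C_k. \tag{1}
$$
We use *scalar labels* to mean $K=2$, $e_1=1$ and $e_2=-1$. With $b_i=1$, this is the usual max-margin problem. One-hot labels are also allowed. Whenever the minimizers of (1) meet all margins exactly, they are also the minimum-norm interpolants.

Our dual problem is
$$
D^*=\max_{\nu\in\mathcal V}D(\nu),\qquad D(\nu)=\frac L2\sum_{k=1}^K B_k(\nu)^{1/L},\qquad B_k(\nu)=\sum_{i\in C_k}\nu_ib_i^2, \tag{2}
$$
where
$$
\mathcal V=\Big\{\nu\in\mathbb R^n_+:\ \sum_i\nu_i(x_i^Tw)_+^2\le\|w\|^2\ \text{ for all }w\in\mathbb R^d\Big\}.
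$$
The objective is concave and $\mathcal V$ is closed and convex. Taking $w=x_i$ gives $\nu_i\le\|x_i\|^{-2}$, so the maximum is attained.

**Definition 1.** A network is *aligned with directions* $u_1,\dots,u_K$ if
$$
W_l=\sum_{k=1}^K\|u_k\|^{1/L}\,\phi_{l-1,k}\,\phi_{l,k}^T,\qquad l=1,\dots,L. \tag{3}
$$
Here $\phi_{0,k}=u_k/\|u_k\|$ and $\phi_{L,k}=e_k$. For each $0<l<L$, the $\phi_{l,k}$ are nonnegative unit vectors with disjoint supports. Terms with $u_k=0$ are omitted.

An aligned network computes $\sum_k(u_k^Tx)_+e_k$ at cost $\frac L2\sum_k\|u_k\|^{2/L}$. The relevant directions are
$$
u_k^*=\arg\min_u\{\|u\|^2:\ x_i^Tu\ge b_i\ \text{ for all } i\in C_k\}. \tag{4}
$$

**Condition (C).** The following three statements hold.

1. Each program (4) is feasible.
2. The function $\sum_k(x^Tu_k^*)_+e_k$ satisfies the constraints of (1).
3. Some $\nu\in\mathcal V$ has $B_k(\nu)=\|u_k^*\|^2$ for every $k$.

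We show that (C) is equivalent to $P^*=D^*$, and then verify it for several kinds of data. All proofs are in the Appendix.

## 2. Warmup: Two nonnegative inputs

The layers after the first receive nonnegative inputs. Our starting point is that they must pay separately for two outputs whose inner product is nonpositive.

**Lemma 2.1.** *Let $F$ be a standard network with $J\ge1$ layers $V_1,\dots,V_J$, which is linear if $J=1$. Let $h,h'$ be nonnegative unit vectors with $F(h)=ae_1$ and $F(h')=a'e_2$, where $a,a'>0$ and $e_1^Te_2\le0$. Then*
$$
\sum_{l=1}^J\|V_l\|_F^2\ge J\big(a^{2/J}+(a')^{2/J}\big).
$$
*If equality holds, then*
$$
V_l=a^{1/J}\psi_{l-1}\psi_l^T+(a')^{1/J}\psi'_{l-1}(\psi_l')^T,
$$
*where $(\psi_0,\psi_0')=(h,h')$, $(\psi_J,\psi_J')=(e_1,e_2)$, and $\psi_l,\psi_l'$ are nonnegative and orthonormal for $0\le l<J$. For a single input, both statements hold with the primed terms removed.*

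The closest earlier argument is the two-column analysis of Súkeník et al. (2023), which tracks singular values through the layers. We instead track the length of one activation vector and the distance of the other from its span.

## 3. Standard deep ReLU networks

In this section, all hidden widths are at least two, and either $K=1$, or $K=2$ and $e_1^Te_2\le0$.

**Theorem 3.1.** *For every dataset and every $L\ge2$, we have $P^*\ge D^*$. Equality holds if and only if* (C) *holds. In that case,*
$$
P^*=\frac L2\sum_k\|u_k^*\|^{2/L},
$$
*and the global minimizers of* (1) *are exactly the aligned networks with directions $u_k^*$.*

Under (C), all optimal networks therefore compute the same function on $\mathbb R^d$, whatever their depth and widths. Their first-layer neurons attain equality in the constraint defining $\mathcal V$. This is the counterpart of the extreme-point description of Ergen and Pilanci (2021).

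**Remark 3.1.** A different dual is needed for this result. Suppose that (C) holds and that the aligned network interpolates scalar labels $y$. In the earlier dual, the first $L-2$ layers have a common norm $t$, the objective is $\lambda^Ty+\frac{L-2}{2}t^2$, and the constraint implies $|\lambda^T(Xu)_+|\le t^{2-L}\|u\|$ for all $u$. Minimizing over $t$ bounds its value by
$$
\frac L2\big(\|u_1^*\|+\|u_2^*\|\big)^{2/L},
$$
which is strictly below $P^*$ for $L\ge3$. This already happens for $X=y=(1,-1)^T$. In particular, the three-layer rank-one duality statement of Wang et al. (2023) needs a restriction on signs.

The next result gives necessary conditions for alignment without using any dual problem.

**Proposition 3.1.** *Take scalar labels and $L\ge3$. Suppose that an aligned network with directions $u_1,u_2$ minimizes* (1).

*(a) The programs* (4) *are feasible, and $u_k=u_k^*$.*

*(b) If $m_1\ge4$ and $(v^Tx_i)_++(\tilde v^Tx_i)_+\ge b_i$ for all $i\in C_k$, then $\|u_k^*\|\le\|v\|+\|\tilde v\|$.*

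### 3.1. Orthogonally separable data

We call a dataset *weakly orthogonally separable* if $x_i^Tx_j\ge0$ within each class and $x_i^Tx_j\le0$ across classes. This is the condition of Phuong and Lampert (2021) with non-strict inequalities. It covers whitened data, $XX^T=I_n$, with any labels. It also covers rank-one data $X=ca^T$ whose classes are given by the signs of $c$. It places no restriction on $n/d$.

**Theorem 3.2.** *Weakly orthogonally separable data satisfies* (C) *for all positive margins, and for any number of classes.*

*Conversely, take scalar labels, $L\ge3$ and $m_1\ge4$. If* (1) *has an aligned minimizer for every choice of positive margins, then the data is weakly orthogonally separable.*

### 3.2. Gaussian mixtures

For a fixed choice of margins, (C) holds much more widely. Take scalar labels $y_i=\pm1$, margins $b_i=1$, and $N$ samples per class, with
$$
x_i=y_i\mu+g_i,\qquad g_i\sim\mathcal N(0,I_d)\ \text{ independent}.
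$$
Define
$$
\mathrm{SNR}=\frac{\|\mu\|^4}{\|\mu\|^2+d/N}.
$$
A quantity of this form also governs exact clustering (Ndaoud, 2022).

**Theorem 3.3.** *Fix $\varepsilon\in(0,1)$, and let $N\to\infty$ with $d/N\to\infty$. The mean $\mu$ may depend on $N$. Each statement below holds with probability tending to one, simultaneously for all hidden widths at least two.*

*(a) If $\mathrm{SNR}\ge(2+\varepsilon)\log N$, then* (C) *holds. Thus, for every $L\ge2$, all global minimizers are aligned with directions $u_1^*,u_2^*$.*

*(b) If $\mathrm{SNR}\le(2-\varepsilon)\log N$, then for every $L\ge3$, no global minimizer is aligned.*

At the threshold, $\|\mu\|^2=o(\sqrt d)$, so the inner product of two distinct samples is positive with probability $1/2+o(1)$. Part (a) therefore reaches well beyond orthogonal separability.

Part (b) includes $\mu=0$, where $XX^T/d\to I_n$ in operator norm. Hence approximate whitening alone does not preserve the closed form.

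We also obtain an exact form of neural collapse (Papyan, Han and Donoho, 2020).

**Corollary 3.1.** *In Theorem 3.3(a), suppose also that $\|\mu\|^2\le d/N$. With probability tending to one, the following holds in every hidden layer of every global minimizer: all samples of a class have the same activation vector, and the two class vectors are orthogonal.*

### 3.3. Regularized training problem

We now add a loss function and a regularization parameter $\beta>0$.

**Corollary 3.2.** *Take weakly orthogonally separable data with scalar labels $y_i=\pm1$. Let $\mathcal L$ be any real-valued function of the margins $y_if_\theta(x_i)$ that is nonincreasing in each of them. Then every global minimizer of $\mathcal L+\beta R$ is aligned.*

This includes the logistic and hinge losses, and convexity is not required. For whitened data, we can also treat regression. For a nonnegative vector $z\in\mathbb R^n$, consider the directions
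$$
u=r\,\frac{X^Tz}{\|z\|},\qquad r\in\arg\min_{s\ge0}\ \big\{(s-\|z\|)^2+\beta Ls^{2/L}\big\}, \tag{5}
$$
with $u=0$ if $z=0$.

**Corollary 3.3.** *Let $XX^T=I_n$ and $y\in\mathbb R^n$. The global minimizers of $\frac12\|f_\theta(X)-y\|^2+\beta R(\theta)$ are exactly the aligned networks with $e_1=1$, $e_2=-1$, and directions given by* (5) *for $z=(y)_+$ and $z=(-y)_+$, respectively.*

## 4. Parallel networks with vector outputs

For standard networks, the restriction to two classes cannot be dropped. The cause is the low-rank effect studied by Súkeník et al. (2024).

As an example, let $X=I_3$, with one class per sample, one-hot labels and $b_i=1$. Map the samples to $(1,0)$, $(0,1)$ and $(1,1)$, and apply $L-3$ identity layers. From the result $(h_1,h_2)$, compute
$$
(z_1,z_2,z_3)=\big((h_1-h_2)_+,\ (h_2-h_1)_+,\ h_1\big),
$$
and output $(z_1,z_2,z_3-z_1)$. This network is feasible and has $2R=2L+7$. A feasible aligned network has $2R\ge3L$, which is larger for $L\ge8$.

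The architecture of Ergen and Pilanci (2021) prevents this sharing of neurons. A *parallel network* is a sum of $m\ge K$ standard networks, called branches, each with a single neuron in its last hidden layer. Its cost is the sum of the branch costs. We call it aligned if each class term of (3) occupies its own branch and the remaining branches have zero weights.

**Theorem 4.1.** *For parallel networks with $L\ge3$, one-hot labels and any $K$, all conclusions of Theorem 3.1 hold. In particular, on weakly orthogonally separable data, the minimizers of* (1) *are exactly the aligned networks with directions $u_k^*$.*

### 4.1. Regularized case

**Corollary 4.1.** *Let $XX^T=I_n$ and $L\ge3$, and let $Y$ be one-hot with columns $y_1,\dots,y_K$. An aligned parallel network with directions* (5) *for $z=y_k$ globally minimizes $\frac12\|f_\theta(X)-Y\|_F^2+\beta R(\theta)$.*

This is the setting of Theorem 4.3 of Ergen and Pilanci (2021). Their proof sets the scale of the inner layers to one and obtains the amplitude $(\|y_k\|-\beta)_+$. Optimizing that scale as well gives (5), which reduces to their amplitude at $L=2$.

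## 5. Concluding remarks

A convex constraint on the first layer suffices to certify the global minimizers of standard ReLU networks at every depth, on data that need be neither whitened nor rank-one.

The results have several limitations. Condition (C) characterizes tightness of (2), but we do not prove that it is necessary for aligned optimality on each individual dataset. Membership in $\mathcal V$ is a copositivity condition, and we give no efficient test for it in general. Theorem 3.3 assumes $d/N\to\infty$. Finally, our networks have no biases, and we do not address whether gradient methods reach these minimizers.

## References

- Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. 1.
- Ergen, T. and Pilanci, M. (2021). Revealing the structure of deep neural networks via convex duality. *ICML*. arXiv:2002.09773.
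- Hsu, D., Muthukumar, V. and Xu, J. (2021). On the proliferation of support vectors in high dimensions. *AISTATS*.
- Lyu, K., Li, Z., Wang, R. and Arora, S. (2021). Gradient descent on two-layer nets: Margin maximization and simplicity bias. *NeurIPS*. arXiv:2110.13905.
- McCarthy, C. A. (1967). $c_p$. *Israel Journal of Mathematics*, 5.
- Min, H., Zhu, Z. and Vidal, R. (2025). Neural collapse under gradient flow on shallow ReLU networks for orthogonally separable data. arXiv:2510.21078.
- Mirsky, L. (1960). Symmetric gauge functions and unitarily invariant norms. *Quarterly Journal of Mathematics*, 11.
- Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. *Annals of Statistics*, 50.
- Papyan, V., Han, X. Y. and Donoho, D. L. (2020). Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS*, 117.
- Phuong, M. and Lampert, C. H. (2021). The inductive bias of ReLU networks on orthogonally separable data. *ICLR*.
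- Súkeník, P., Mondelli, M. and Lampert, C. H. (2023). Deep neural collapse is provably optimal for the deep unconstrained features model. *NeurIPS*. arXiv:2305.13165.
- Súkeník, P., Lampert, C. H. and Mondelli, M. (2024). Neural collapse versus low-rank bias: Is deep neural collapse really optimal? *NeurIPS*. arXiv:2405.14468.
- Wang, Y., Ergen, T. and Pilanci, M. (2023). Parallel deep neural networks have zero duality gap. *ICLR*. arXiv:2110.06482.
- Wang, Y. and Pilanci, M. (2022). The convex geometry of backpropagation: Neural network gradient flows converge to extreme points of the dual convex program. *ICLR*. arXiv:2110.06488.

# Appendix

## A.1. Proof for two nonnegative inputs

**Proof of Lemma 2.1.** Let $h_l,h_l'$ be the images of $h,h'$ after $l$ layers. For $l<J$, these vectors are nonnegative and nonzero. They are also linearly independent, since otherwise positive homogeneity would give $e_1=e_2$. We can therefore write
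$$
\psi_l=h_l/\|h_l\|,\qquad h_l'=c_l\psi_l+\delta_l\psi_l',
$$
where $c_l\ge0$, $\delta_l>0$, and $\psi_l'$ is a unit vector orthogonal to $\psi_l$.

Set $p_l=\|V_l^T\psi_{l-1}\|$ and $q_l=\|V_l^T\psi_{l-1}'\|$. Then
$$
p_l^2+q_l^2\le\|V_l\|_F^2,\qquad \|h_l\|\le p_l\|h_{l-1}\|. \tag{6}
$$
For $l<J$, the vector $(c_{l-1}V_l^T\psi_{l-1})_+$ is a multiple of $\psi_l$, because $c_{l-1}\ge0$. Since the ReLU is 1-Lipschitz,
$$
\delta_l\le\big\|(V_l^Th_{l-1}')_+-(c_{l-1}V_l^T\psi_{l-1})_+\big\|\le q_l\delta_{l-1}.
$$
At the last layer, $V_J^T\psi_{J-1}=p_Je_1$. Using $e_1^Te_2\le0$, we get
$$
q_J\delta_{J-1}=\|a'e_2-c_{J-1}p_Je_1\|\ge a'.
$$
Hence $a\le\prod_lp_l$ and $a'\le\delta_0\prod_lq_l$, where $\delta_0\le1$. Summing the first inequality in (6) and applying AM–GM to each product proves the bound.

Suppose that equality holds. Then all the preceding inequalities are tight, with $p_l=a^{1/J}$, $q_l=(a')^{1/J}$ and $\delta_0=1$. In particular, $c_0=0$. Tightness of the second inequality in (6) gives $V_l^T\psi_{l-1}=p_l\psi_l$.

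If $c_{l-1}=0$ and $l<J$, then
$$
\delta_l\le\|h_l'\|=\delta_{l-1}\|(V_l^T\psi'_{l-1})_+\|\le q_l\delta_{l-1}=\delta_l.
$$
Thus $c_l=0$, $\psi_l'\ge0$ and $V_l^T\psi_{l-1}'=q_l\psi_l'$. By induction this holds for all $l<J$, and then $V_J^T\psi'_{J-1}=q_Je_2$.

Finally, $p_l^2+q_l^2=\|V_l\|_F^2$ means that $V_l^T$ vanishes on the orthogonal complement of $\psi_{l-1},\psi'_{l-1}$. This gives the stated form. For one input, use the same argument with the $p_l$ alone. ∎

## A.2. Proofs for the dual problem

**Lemma A.1.** *Consider a standard network of any widths, with labels as in Section 3. If $\theta$ is feasible for* (1) *and $\nu\in\mathcal V$, then $R(\theta)\ge D(\nu)$. If equality holds, then the programs* (4) *are feasible, $\theta$ is aligned with directions $u_k^*$, and $B_k(\nu)=\|u_k^*\|^2$.*

**Proof.** Write $B_k=B_k(\nu)$ and $h_i=(W_1^Tx_i)_+$. Let $F$ consist of layers $2,\dots,L$. Feasibility implies $h_i\ne0$, so we can define
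$$
a_k=\max_{i\in C_k}\frac{\|F(h_i)\|}{\|h_i\|}>0.
$$
Let $\phi_{1,k}=h_i/\|h_i\|$ for an index attaining this maximum, so that $F(\phi_{1,k})=a_ke_k$.

For $i\in C_k$, we have $\|h_i\|\ge b_i/a_k$. Applying the dual constraint to each column of $W_1$ gives
$$
\|W_1\|_F^2\ge\sum_i\nu_i\|h_i\|^2\ge\sum_k\frac{B_k}{a_k^2}. \tag{7}
$$
Lemma 2.1 with $J=L-1$, followed by AM–GM, now yields
$$
2R(\theta)\ge\sum_k\Big(\frac{B_k}{a_k^2}+(L-1)a_k^{2/(L-1)}\Big)\ge L\sum_kB_k^{1/L}. \tag{8}
$$

Assume equality, and put $t_k=a_k^{1/(L-1)}$. Equality in AM–GM gives $B_k=t_k^{2L}$. By Lemma 2.1, layers $2,\dots,L$ have the form (3) with coefficients $t_k$. In particular,
$$
F(h)=\sum_ka_k(\phi_{1,k}^Th)e_k\qquad\text{for all }h\ge0.
$$
If $i\in C_k$ and $\nu_i>0$, equality in (7) gives $\|h_i\|=b_i/a_k$. Therefore
$$
b_i\le e_k^TF(h_i)\le a_k\phi_{1,k}^Th_i\le a_k\|h_i\|=b_i,
$$
which forces
$$
h_i=(b_i/a_k)\phi_{1,k}. \tag{9}
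$$

Equality in (7) also shows that each column $w$ of $W_1$ is a zero of the nonnegative differentiable function $\|w\|^2-\sum_i\nu_i(x_i^Tw)_+^2$. The gradient vanishes there, so $w=\sum_i\nu_i(x_i^Tw)_+x_i$. Combining this with (9), we obtain
$$
W_1=\sum_i\nu_ix_ih_i^T=\sum_k\frac{v_k}{a_k}\phi_{1,k}^T,\qquad v_k=\sum_{i\in C_k}\nu_ib_ix_i.
$$
Since the $\phi_{1,k}$ have disjoint supports, the network computes $\sum_k(v_k^Tx)_+e_k$. Feasibility implies $v_k^Tx_i\ge b_i$ on $C_k$, and (9) gives equality whenever $\nu_i>0$. Hence $\|v_k\|^2=B_k$.

Every $u$ feasible for (4) satisfies $\|u\|^2\ge\sum_i\nu_i(x_i^Tu)_+^2\ge B_k$. Thus $v_k=u_k^*$. Since $\|v_k\|/a_k=t_k=\|v_k\|^{1/L}$, the whole network has the form (3). ∎

**Proof of Theorem 3.1.** Lemma A.1 gives $P^*\ge D^*$. Under (C), each aligned network with directions $u_k^*$ is feasible and has cost $D(\nu)$. Hence $P^*=D^*$, and the equality case of Lemma A.1 applies to every minimizer.

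Conversely, suppose that $P^*=D^*$. Then $P^*$ is finite, and it is attained because $R$ is coercive and the feasible set is closed. Applying Lemma A.1 to an optimal primal–dual pair gives (C). ∎

We will verify (C) using the multipliers of (4). If these programs are feasible, their optimality conditions provide $\alpha\ge0$ such that
$$
u_k^*=\sum_{i\in C_k}\alpha_ix_i,\qquad x_i^Tu_k^*=b_i\ \text{ whenever } i\in C_k \text{ and }\alpha_i>0. \tag{10}
$$

**Lemma A.2.** *Let $T=\{i:\alpha_i>0\}$, and suppose that*
$$
\Big\|\sum_{i\in T}s_ix_i\Big\|^2\le\sum_{i\in T}\frac{b_is_i^2}{\alpha_i}\qquad\text{for all }s\ge0. \tag{11}
$$
*Then $\nu_i=\alpha_i/b_i$ satisfies the third part of* (C).

**Proof.** By (10), $B_k(\nu)=\sum_{i\in C_k}\alpha_ib_i=\|u_k^*\|^2$. Given $w$, put $s_i=\nu_i(x_i^Tw)_+$ and $q=\sum_i\nu_i(x_i^Tw)_+^2$. The right side of (11) equals $q$. Therefore $q=w^T\sum_is_ix_i\le\|w\|\sqrt q$, which proves $\nu\in\mathcal V$. ∎

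## A.3. Proofs for necessity and orthogonally separable data

**Proof of Proposition 3.1.** The idea is that small inhibitory weights between the two chains relax the constraints to first order, while their cost is of second order.

Feasibility of the aligned network implies $u_k^Tx_i\ge b_i$ on $C_k$, so (4) is feasible. By symmetry, take $k=1$. If (a) fails, define
$$
g_\epsilon(x)=\big(((1-\epsilon)u_1+\epsilon u_1^*)^Tx\big)_+.
$$
If (a) holds and (b) fails, define instead
$$
g_\epsilon(x)=(1-\epsilon)(u_1^Tx)_++\epsilon(v^Tx)_++\epsilon(\tilde v^Tx)_+.
$$
In both cases, there are constants $c,C>0$ such that:

- $g_\epsilon(x_i)\ge b_i$ on $C_1$;
- $|g_\epsilon(x_i)-(u_1^Tx_i)_+|\le C\epsilon$ for all $i$;
- $g_\epsilon(x)=\sum_j(w_j^Tx)_+$, with $w_j\neq0$ and $\rho:=\sum_j\|w_j\|\le\|u_1\|-c\epsilon$.

Put $\tilde g(x)=(u_2^Tx)_+$ and $\eta=2C\epsilon/\min_ib_i$. Consider
$$
f_\epsilon=(g_\epsilon-\eta\tilde g)_+-(\tilde g-\eta g_\epsilon)_+.
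$$

*Margins.* At sample $i$, let $A$ be the value of the signal for its own class, which is $g_\epsilon$ or $\tilde g$, and let $B$ be the value of the other signal. Then $A\ge b_i$, $B\ge0$ and $A-B\ge b_i-C\epsilon$. For small $\epsilon$, the signed output is
$$
A-\eta B-(B-\eta A)_+=\min\{A-\eta B,\ (1+\eta)(A-B)\}.
$$
The second term is at least $b_i$ by the choice of $\eta$. The first equals $(1-\eta)A+\eta(A-B)\ge b_i-C\eta\epsilon$. Thus, multiplying the last layer by a factor $1+O(\epsilon^2)$ makes $f_\epsilon$ feasible.

*Cost.* Let $t=\rho^{1/L}$. Realize $g_\epsilon$ with first-layer neurons $tw_j/\sqrt{\rho\|w_j\|}$. Connect them to one second-layer neuron with weights $t\sqrt{\|w_j\|/\rho}$, and use a single weight $t$ in each later layer. This costs $\frac L2\rho^{2/L}$. Realize $-\tilde g$ by a separate chain. The first layer needs two neurons in case (a) and at most four in case (b).

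Because $L\ge3$, the second layer has a ReLU. The two inhibitory terms of $f_\epsilon$ are obtained by changing zero entries of $W_2$ to values of size $O(\eta)$. The total cost, including the final rescaling, is therefore
$$
\frac L2\big(\rho^{2/L}+\|u_2\|^{2/L}\big)+O(\epsilon^2).
$$
For small $\epsilon$, this is below the cost of the aligned network, a contradiction. ∎

**Proof of Theorem 3.2.** Suppose that the data is weakly orthogonally separable. The vector $\sum_{j\in C_k}x_j$ has positive inner product with each sample of $C_k$, so (4) is feasible. By (10), $x_j^Tu_k^*\le0$ for $j\notin C_k$. Hence the aligned network is feasible.

To check (11), write $s_i=\alpha_i\gamma_i$ with $\gamma_i\ge0$. Drop the nonpositive terms between classes, and use $2\gamma_i\gamma_j\le\gamma_i^2+\gamma_j^2$ within each class. This gives
$$
\Big\|\sum_is_ix_i\Big\|^2\le\sum_k\sum_{i,j\in C_k}\alpha_i\alpha_j\gamma_i^2\,x_i^Tx_j=\sum_i\alpha_ib_i\gamma_i^2.
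$$
Lemma A.2 completes the proof of (C).

For the converse, the existence of a feasible aligned network provides vectors $v_k$ with $v_k^Tx_i\ge1$ on $C_k$. Fix $i\in C_1$ and $j\in C_2$. Set $b_i=b_j=1$, and set all other margins to $\delta>0$.

Let $z=x_i/\|x_i\|^2$. The function $(z^Tx)_++(\delta v_1^Tx)_+$ meets the margins of $C_1$. Proposition 3.1 therefore gives $\|u_1^*\|\le\|z\|+\delta\|v_1\|$. Since $x_i^Tu_1^*\ge1$,
$$
\|u_1^*-z\|^2\le\|u_1^*\|^2-\|z\|^2\to0\qquad\text{as }\delta\to0.
$$
Likewise, $u_2^*\to x_j/\|x_j\|^2$. Passing to the limit in the constraints of (4) shows that $x_i$ and $x_j$ have nonnegative inner products with all samples of their own classes.

By Proposition 3.1(a), the aligned minimizer has directions $u_k^*$. Its constraint at $x_j$ reads $(x_j^Tu_2^*)_+-(x_j^Tu_1^*)_+\ge1$. In the limit, this gives $x_i^Tx_j\le0$. Since $i$ and $j$ were arbitrary, the claim follows. ∎

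## A.4. Proofs for Gaussian mixtures

Write $M=\|\mu\|^2$, $S=M+d/N$ and $\tau=M/S$. Then $S\to\infty$ and $\mathrm{SNR}=M\tau=\tau^2S$. For large $N$, the samples are almost surely linearly independent, so (1) and (4) are feasible.

We abbreviate $u_k^*$ to $u_k$. For $i\in C_k$, let $u_k^{(i)}$ solve (4) with sample $i$ removed. Leave-one-out descriptions of support vectors are standard; see, for example, Hsu et al. (2021).

Choose a unit vector $\hat\mu$ with $\mu=\sqrt M\hat\mu$, and decompose $g_i=\xi_i\hat\mu+g_i^\perp$ with $g_i^\perp\perp\hat\mu$. Let $G$ have rows $(g_i^\perp)^T$, and let $G_k$ consist of the rows in $C_k$.

For $a\le b$, all singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt a+t$ of $\sqrt b$, with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Together with Chebyshev's inequality, this shows that the following event has probability tending to one:
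$$
(1-\kappa)dI\preceq GG^T\preceq(1+\kappa)dI,\qquad \sum_{i\in C_k}\xi_i^2\le4N,\qquad\Big|\sum_{i\in C_k}\xi_i\Big|\le N^{3/4}\quad(k=1,2). \tag{12}
$$
Here $\kappa=C_0\sqrt{N/d}$ for an absolute constant $C_0$.

**Lemma A.3.** *On the event* (12), *uniformly over $v\in\{u_k\}\cup\{u_k^{(i)}:i\in C_k\}$,*
$$
\|v\|^2=\frac{1+o(1)}S,\qquad e_k\frac{\mu^Tv}{\|v\|}=(1+o(1))\sqrt{\mathrm{SNR}}+o(1). \tag{13}
$$
*If $i\in C_k$ and $\alpha_i>0$, then*
$$
(1-\kappa)d\,\alpha_i\le1-x_i^Tu_k^{(i)}. \tag{14}
$$
*Finally, $x_i^Tu_k^{(i)}<1$ implies $x_i^Tu_k=1$.*

**Proof.** By symmetry, take $k=1$. Let $N'\in\{N-1,N\}$ be the number of samples defining $v$. By (10), $v=z/\|z\|^2$, where $z=\sum_i\pi_ix_i$ is the point of least norm in their convex hull. Put
$$
\Delta=\sqrt{N'}\,\|\pi-\mathbf 1/N'\|,\qquad\zeta=\sum_i\pi_i\xi_i,\qquad r=d/N'.
$$
By (12), the average of these $\xi_i$ has absolute value at most some deterministic $\omega=o(1)$. Cauchy–Schwarz then gives $|\zeta|\le\omega+3\Delta$.

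Using $N'\|\pi\|^2=1+\Delta^2$ and comparing $\pi$ with the uniform weights, we get
$$
(\sqrt M+\zeta)^2+(1-\kappa)r(1+\Delta^2)\le\|z\|^2\le(\sqrt M+\omega)^2+(1+\kappa)r. \tag{15}
$$
Consequently,
$$
(1-\kappa)r\Delta^2\le2\kappa r+\omega^2+2\sqrt M(2\omega+3\Delta).
$$
Since $r\to\infty$ and $\kappa\to0$, this implies $\Delta=o(1+\sqrt M)$, and hence $\zeta=o(1+\sqrt M)$. Now (15) gives $\|z\|^2=(1+o(1))S$. Also, $\mu^Tz=M+\sqrt M\zeta=M+o(M+\sqrt M)$. Since $M\le S$, these estimates prove (13).

For (14), restrict $\alpha$ to $C_1$ and let $\Gamma\succeq(1-\kappa)dI$ be the Gram matrix of this class. Let $\alpha'$ be the multipliers of $u_1^{(i)}$, extended by $\alpha_i'=0$. Feasibility and complementary slackness give
$$
(\alpha-\alpha')^T(\Gamma\alpha-\mathbf1)\le0,\qquad(\alpha-\alpha')^T(\mathbf1-\Gamma\alpha')\le\alpha_i\big(1-x_i^Tu_1^{(i)}\big).
$$
The two left sides sum to $(\alpha-\alpha')^T\Gamma(\alpha-\alpha')\ge(1-\kappa)d\alpha_i^2$. This proves (14).

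If $\alpha_i=0$, then $u_1^{(i)}=u_1$, so $x_i^Tu_1^{(i)}\ge1$. The last statement therefore follows from (10). ∎

**Proof of Theorem 3.3(a).** We first note that
$$
\tau^2d/N\to\infty. \tag{16}
$$
Indeed, if $M\ge d/N$, then $\tau\ge1/2$. Otherwise, $\tau^2d/N\ge\mathrm{SNR}/2$. In particular, $\kappa=o(\tau)$.

Let $\bar k$ denote the class other than $k$. For $i\in C_k$, both $u_k^{(i)}$ and $u_{\bar k}$ are independent of $g_i$. The inner products of $g_i$ with these two vectors, after normalizing the vectors, are standard Gaussian. By a union bound, all $4N$ such variables have absolute value at most $\sqrt{(2+\varepsilon/2)\log N}$, with probability tending to one.

Combining this with (13), there is a constant $c=c(\varepsilon)\in(0,1)$ such that, for all $i\in C_k$,
$$
c\tau\le x_i^Tu_k^{(i)}\le(2-c)\tau,\qquad x_i^Tu_{\bar k}\le-c\tau. \tag{17}
$$
The last inequality makes the aligned network feasible. From (14) and (17),
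$$
1/\alpha_i\ge(1-\kappa)(1+c\tau)d\qquad\text{for }i\in T. \tag{18}
$$
Since $G_k$ and $u_{\bar k}$ are independent, we also have, with probability tending to one,
$$
\|G_ku_{\bar k}\|^2\le2N\|u_{\bar k}\|^2\qquad(k=1,2). \tag{19}
$$

It remains to prove (11). Let $\gamma=-u_1^Tu_2$. By (10) and (17), $\gamma\ge c\tau\sum_{i\in C_k}\alpha_i=c\tau\|u_k\|^2$ for both $k$. Hence $\gamma\ge c\tau\|u_1\|\|u_2\|$.

For a real vector $s$ supported on $T$, put $z_k=\sum_{i\in C_k}s_ix_i$. Define the quadratic form
$$
Q(s)=\sum_{i\in T}\frac{s_i^2}{\alpha_i}-\|z_1+z_2\|^2-\frac2\gamma(u_2^Tz_1)(u_1^Tz_2).
$$
When $s\ge0$, both factors in the final product are nonpositive by (17). Thus (11) follows if $Q$ is positive semidefinite.

Let $\alpha^{[k]}$ equal $\alpha$ on $C_k$ and zero elsewhere. The bilinear form of $Q$, evaluated at $(\alpha^{[1]},s)$, is
$$
\sum_{i\in C_1}s_i-u_1^T(z_1+z_2)+u_1^Tz_2=0,
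$$
where we used (10). The same holds for $\alpha^{[2]}$. Subtracting multiples of these two vectors from $s$ therefore leaves $Q(s)$ unchanged.

By (13), $\mu^Tu_k\ne0$, so we may assume that $\mu^Tz_1=\mu^Tz_2=0$. Then $z_k=G_k^Ts_{C_k}$. Equations (12) and (19) give
$$
\|z_1+z_2\|^2\le(1+\kappa)d\|s\|^2,\qquad|(u_2^Tz_1)(u_1^Tz_2)|\le N\|u_1\|\|u_2\|\|s\|^2.
$$
Using (18) and then (16), we conclude that
$$
Q(s)\ge\Big[(1-\kappa)(1+c\tau)-(1+\kappa)-\frac{2N}{c\tau d}\Big]d\|s\|^2=(c-o(1))\,\tau d\|s\|^2\ge0.
$$
Lemma A.2 gives (C). All the events used depend only on the data, so the conclusion holds simultaneously for all depths and widths. ∎

**Proof of Corollary 3.1.** Here $\tau\le1/2$, so (17) gives $x_i^Tu_k^{(i)}<1$ for every $i\in C_k$. By Lemma A.3, $x_i^Tu_k=1$, while $x_i^Tu_{\bar k}<0$ by (17). Formula (3) then shows that the activation of $x_i$ in layer $l$ is $\|u_k\|^{l/L-1}\phi_{l,k}$. ∎

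**Proof of Theorem 3.3(b).** By Proposition 3.1(a), it suffices to find $j\in C_2$ with $x_j^Tu_1>0$ and $x_j^Tu_2=1$. Such a sample makes the aligned network with directions $u_1,u_2$ infeasible.

Put $\hat u=u_1/\|u_1\|$ and $\lambda=\mu^T\hat u$. By (13), with probability tending to one,
$$
-1\le\lambda\le\sqrt{(2-\varepsilon/2)\log N}.
$$
This event depends only on the first class. Conditionally on that class, the $N$ variables $\hat u^Tx_j$ with $j\in C_2$ are independent $\mathcal N(-\lambda,1)$. Each is positive with probability at least $N^{-1+\varepsilon/4-o(1)}$. Hence at least one is positive with probability tending to one. Let $j$ be the first such index.

Condition on $j$ and on all samples other than $x_j$. This fixes $v=u_2^{(j)}$. The variable $\hat u^Tx_j$ is now $\mathcal N(-\lambda,1)$ conditioned to be positive, so it is bounded in probability, uniformly over $\lambda\ge-1$. If $\Pi$ denotes projection onto $\hat u^\perp$, then $\Pi g_j$ remains standard Gaussian on that subspace. Therefore
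$$
v^Tx_j=(v^T\hat u)(\hat u^Tx_j)+v^T\Pi g_j-v^T\Pi\mu\le O_P(\|v\|)+\|v\|\,\|\Pi\mu\|.
$$
We now intersect with the event (12). By (13), $\|v\|\to0$ and
$$
\|v\|^2\|\Pi\mu\|^2=(1+o(1))\frac{M-\lambda^2}{S}=\tau(1-\tau)+o(1)\le\frac14+o(1).
$$
Thus $v^Tx_j<1$ with probability tending to one. Lemma A.3 gives $x_j^Tu_2=1$, as required. ∎

## A.5. Proofs for the regularized problem

**Proof of Corollary 3.2.** Let $\theta$ be a minimizer. Put $b_i=y_if_\theta(x_i)$ and $I=\{i:b_i>0\}$. If $I$ is empty, comparison with the zero network gives $\theta=0$.

Otherwise, apply Theorems 3.1 and 3.2 to the samples in $I$, obtaining an aligned minimizer $\theta'$ of (1). Its margins on $I$ are at least $b_i$. By (10) and weak orthogonal separability, its margins outside $I$ are nonnegative. Hence $\theta'$ has no larger loss than $\theta$.

Optimality of $\theta$ then gives $R(\theta)\le R(\theta')$. Thus $\theta$ also minimizes (1) on $I$, and it is aligned by Theorem 3.1. ∎

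**Proof of Corollary 3.3.** Whitening implies $\|Xw\|\le\|w\|$, so $\mathbf1\in\mathcal V$. For any network, write $\hat y=f_\theta(X)$. Set $\hat z_1=(\hat y)_+$ and $\hat z_2=(-\hat y)_+$, and define $z_1,z_2$ from $y$ in the same way.

Apply Lemma A.1 to the samples with $\hat y_i\ne0$, using margins $|\hat y_i|$. It gives
$$
2R(\theta)\ge L\sum_k\|\hat z_k\|^{2/L}.
$$
Equality holds only if $\theta$ is aligned with directions $X^T\hat z_k$, which solve (4) in this case. If $\hat y=0$, the same statements are immediate. Moreover,
$$
\|\hat y-y\|^2=\sum_k\|\hat z_k-z_k\|^2+2\hat z_1^Tz_2+2\hat z_2^Tz_1\ge\sum_k\big(\|\hat z_k\|-\|z_k\|\big)^2.
$$
Twice the objective is therefore at least the sum of the two scalar minima in (5). The stated networks attain this bound.

Conversely, equality forces $\|\hat z_k\|$ to solve the scalar problem and $\hat z_k$ to be a nonnegative multiple of $z_k$. When $z_k=0$, this holds because the only scalar minimizer is zero. Equality also forces $\theta$ to be aligned with directions $X^T\hat z_k$, which completes the proof. ∎

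## A.6. Proofs for parallel networks

We use two inequalities of Mirsky (1960), with singular values $\sigma_k$ in decreasing order and $\|\cdot\|_*$ the nuclear norm:
$$
\sum_{k>r}\sigma_k(Z)\le\|Z-Z'\|_*\ \text{ if }\operatorname{rank}Z'\le r,\qquad\sum_k\big(\sigma_k(Z)-\sigma_k(Z')\big)^2\le\|Z-Z'\|_F^2. \tag{20}
$$

**Proof of Theorem 4.1.** It suffices to prove Lemma A.1 for parallel networks, since the proof of Theorem 3.1 then applies unchanged.

Let $p=2/L<1$. Fix $\nu\in\mathcal V$ and any parallel network, and put $Z=\operatorname{diag}(\sqrt\nu)f_\theta(X)$. Let $c_j$ be the product of the $L$ Frobenius norms in branch $j$. Apply the dual constraint to the first layer of each branch, and bound each later hidden layer by its Frobenius norm. This gives
$$
Z=\sum_{j:c_j>0}c_ja_jw_j^T,\qquad a_j\ge0,\quad\|a_j\|\le1,\quad\|w_j\|=1.
$$
For $s>0$, let $Z'$ be the sum of the $r$ terms with $c_j>s$. The first inequality in (20) yields
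$$
\sum_k\min\{\sigma_k(Z),s\}\le rs+\sum_{j:c_j\le s}c_j=\sum_j\min\{c_j,s\}. \tag{21}
$$
Integrating with the identity $t^p=p(1-p)\int_0^\infty\min\{t,s\}s^{p-2}\,ds$ gives $\sum_k\sigma_k(Z)^p\le\sum_jc_j^p$. This is a case of the inequality of McCarthy (1967); we included the argument to identify equality. Applying AM–GM within each branch, we obtain
$$
2R(\theta)\ge L\sum_jc_j^p\ge L\sum_k\sigma_k(Z)^p. \tag{22}
$$

Now let $\theta$ be feasible. The columns of $Z$ are nonnegative and have disjoint supports, so their norms are its singular values. Column $k$ has norm at least $\sqrt{B_k(\nu)}$. Hence $R(\theta)\ge D(\nu)$.

Suppose that equality holds. Branches with $c_j=0$ must have zero cost. By continuity, (21) is an equality for every $s>0$. Taking $s$ small shows that the number of positive $c_j$ equals $\operatorname{rank}Z\le K$. Feasibility requires at least $K$ nonzero branches, so both numbers equal $K$. Taking $s$ large gives $\sum_jc_j=\|Z\|_*$.

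Let $U$ consist of the normalized columns of $Z$. These columns are nonnegative and orthonormal, and
$$
\sum_jc_j=\operatorname{tr}(U^TZ)=\sum_jc_j\,w_j^TU^Ta_j.
$$
Since $\|U^Ta_j\|\le1$, it follows that $w_j=U^Ta_j\ge0$ for each nonzero branch. The matrix $U^TZ=\sum_jc_jw_jw_j^T$ is diagonal, so each $w_j$ is a coordinate vector. Thus each class has exactly one branch.

The branch for class $k$ is a standard network feasible for the single class $C_k$. Restricting $\nu$ to $C_k$ preserves dual feasibility. By Lemma A.1, this branch costs at least $\frac L2B_k(\nu)^{1/L}$. Equality must hold for every $k$, and the equality case of Lemma A.1 gives the required form of each branch and $B_k(\nu)=\|u_k^*\|^2$.

The final statement of the theorem follows from Theorem 3.2. ∎

**Proof of Corollary 4.1.** Apply (22) with $\nu=\mathbf1$, and the second inequality in (20) to $f_\theta(X)$ and $Y$. The singular values of $Y$ are the numbers $\|y_k\|$. Hence twice the objective is at least
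$$
\sum_{k=1}^K\min_{s\ge0}\big\{(s-\|y_k\|)^2+\beta Ls^{2/L}\big\}.
$$
The aligned network with directions (5) attains this value. ∎
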